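\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{algorithm,algorithmic}
\usepackage{amsmath,amssymb,amsthm}
\def \x {\mathbf{x}}
\def \R {\mathbb{R}}
\def \E {\mathbb{E}}
\def \Ocal {\mathcal{O}}
\def \Ccal {\mathcal{C}}
\def \e {\varepsilon}
\def \ii {\mathsf{i}}
\def \jj {\mathsf{j}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}[thm]{Corollary}

\begin{document}
\title{A Logarithmic Rank Barrier for Similarity Learning and\\ Its Application to Adaptive Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the rank that a bilinear similarity needs in order to retrieve its training set without error. Regression on a fixed label matrix with $k$ classes has a solution of rank at most $k$, so one may expect that the hinge loss, which adaptive regression minimizes, also needs a rank depending only on $k$. We show that this is false. Consider $n$ Gaussian examples in dimension $d$ with a fixed number of equal classes. If the rank is below a constant times $\log n/\log\log n$, no similarity retrieves perfectly beyond $n/d=2$, however many classes there are. With polylogarithmic rank, the capacity has order $\sqrt{k/\log k}$, which is the best possible order at any rank. For fixed $n/d>2$ and large $k$, the smallest sufficient rank lies between $(\log n)^{1-o(1)}$ and $(\log n)^{1+\theta}$, with $\theta$ arbitrarily small. We also quantify the cost of the PSD constraint when scores across classes must be nonpositive. Low rank PSD similarities then have capacity exactly $k/(k-1)$. As $k$ grows, the PSD capacity tends to $1$ even at full rank, while one negative eigenvalue raises it to $2$.
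\end{abstract}

\section{Introduction}

The bilinear model scores a pair of images by $\x_i^\top M\x_j$ and is a standard tool for retrieval~\cite{oasis}. Qian et al.~\cite{qian} learn $M$ by adaptive regression, which alternates between a least squares fit and a clipping of the target matrix in order to imitate the hinge loss. Their method rests on two modeling decisions. First, $M$ is not required to be positive semi-definite (PSD), since this should make the model more flexible. Second, $M$ is assumed to have low rank, so that it can be stored and optimized as a product of two thin factors.

For a fixed target matrix, neither decision has any effect once the rank reaches the number of classes $k$. The label matrix is PSD with rank $k$, and the least squares solution is therefore PSD with rank at most $k$. This raises a natural question. \emph{Once the target is adaptive, does a rank depending only on the number of classes still suffice, and how much is gained by leaving the PSD cone?}

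We answer the question in the setting of Cover~\cite{cover}, where the flexibility of a model is measured by the number of random examples per feature that it can fit. There are two challenges. First, the rank constraint is non-convex, and counting parameters gives the wrong answer: the model has about $2rd$ parameters at rank $r$, but its capacity turns out to be bounded over all fixed $r$. Second, the constraints couple all pairs of examples. A correction that repairs some pairs creates new errors on others. Our contributions are as follows.
\begin{itemize}
\item We prove that a similarity of rank at most $\log n/(20\log\log n)$ cannot retrieve $n$ examples perfectly when $n/d>2$, for any fixed number of equal classes. For PSD matrices our bound tends to $3/2$ as $k$ grows, and this constant is sharp.
\item For the thresholds used in~\cite{qian}, we determine the exact capacity of low rank PSD similarities. It depends only on the two largest classes and equals $k/(k-1)$ for equal classes.
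\item We construct similarities of polylogarithmic rank that attain the optimal order of capacity, $\sqrt{k/\log k}$. For fixed $n/d$ and large $k$, rank $(\log n)^{1+\theta}$ suffices. As a consequence, under the thresholds of~\cite{qian}, dropping the PSD constraint doubles the capacity in the limit of many classes.
\end{itemize}

\section{Related Work}

\subsection{Similarity Learning with Low Rank Models}
LMNN~\cite{lmnn} learns a PSD metric from triplet constraints and can work with a low rank factor. OASIS~\cite{oasis} drops the PSD constraint, and Qian et al.~\cite{qian} combine this with the low rank assumption. Another line of work asks how many dimensions retrieval needs when the embeddings can be chosen freely~\cite{weller,bangachev}. Logarithmic lower bounds also arise for approximations of the $n\times n$ identity matrix~\cite{alon}. In those results the relevance matrix becomes more complex as $n$ grows. Here it has fixed rank, and free embeddings on a circle would retrieve perfectly in dimension two. Our barrier comes from the requirement that the embedding is linear in the features.

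\subsection{Capacity on Random Data}
A linear classifier has capacity $2$~\cite{cover}, and a classifier with a threshold has a larger capacity when one label is rare~\cite{gardner,baldi}. Hong and Ling~\cite{hong} study when a shallow network can collapse each class to a point. The closest results on bilinear scores concern linear associative memories, where each of $n$ keys has its own target. Barnfield et al.~\cite{barnfield} prove the threshold $d^2=2n\log n$, and Giorlandino et al.~\cite{giorlandino} treat ranks proportional to $d$. These works do not cover a fixed number of large classes, where there is no evident reason for the rank to grow.

Montanari and Zhou~\cite{mz} bound the Wasserstein distance from a Gaussian for all projections of a fixed dimension. Their bound is sharp in dimension one and holds up to a constant factor otherwise. Our thresholds require a sharp constant, direction by direction, in a growing dimension. We obtain it for a restricted family of projections and show that this family suffices. The proof uses the conditioning technique developed for message passing~\cite{bolthausen,bayati,vamp}. Our construction repairs errors with reserved blocks of features, an idea used in~\cite{kimroche,barnfield}. The repairs here are given by spherical harmonics, which keeps the matrix PSD and its rank small.

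\section{Our Approach}

\subsection{Perfect Retrieval with Bilinear Model}
Let $X=(\x_1,\cdots,\x_n)\in\R^{d\times n}$ have independent standard Gaussian entries. Example $i$ has a label $a(i)\in\{1,\cdots,k\}$ that does not depend on $X$. Class $a$ contains $p_an$ examples, where $k\geq2$ and $p_1\geq\cdots\geq p_k>0$ are fixed. \emph{The classes are equal except in Theorem~\ref{thm:exact}.} We let
\[
n,d\to\infty,\qquad n/d\to\alpha\in(1,\infty),\qquad \kappa=1-1/\alpha,
\]
and write w.h.p.\ for ``with probability tending to one''.

Let $V\subset\R^n$ be the row space of $X$, which is a uniformly random subspace of dimension $d$. The map $M\mapsto Y=X^\top MX$ is a bijection onto the matrices with rows and columns in $V$. It preserves rank, symmetry and inertia, so we work with $Y$. In particular, our results hold for any nonsingular feature covariance. We say that $Y$, or $M$,
\begin{itemize}
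\item \emph{retrieves} if $Y_{ij}>Y_{il}$ whenever $a(i)=a(j)\neq a(l)$;
\item \emph{separates} if $Y_{ij}>0$ whenever $a(i)=a(j)$, and $Y_{ij}\leq0$ otherwise.
\end{itemize}
The case $j=i$ is included, as it is in the target matrix of~\cite{qian}. A matrix retrieves exactly when its mean average precision on the training set is $1$, with ties counted as errors. The squared hinge loss of~\cite{qian} is
\begin{equation}\label{eqn:hinge}
\sum_{a(i)=a(j)}[\delta_1-Y_{ij}]_+^2+\sum_{a(i)\neq a(j)}[Y_{ij}-\delta_2]_+^2 .
\end{equation}
If it vanishes for some $\delta_1>\delta_2$, then $M$ retrieves. For the values $\delta_1=1$ and $\delta_2=0$ used in their experiments, it vanishes at a positive multiple of $M$ exactly when $M$ separates. The \emph{capacity} of a family of matrices is the supremum of the $\alpha$ for which w.h.p.\ some member has the required property. Table~\ref{tab:1} summarizes our results, where
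\[
r_n=\left\lfloor\frac{\log n}{20\log\log n}\right\rfloor .
\]

\begin{table}[ht]
\centering
\caption{Comparison of capacity for $k$ equal classes. The terms $o(1)$ refer to $k\to\infty$.}\label{tab:1}
\begin{tabular}{|l|c|c|}
\hline
 & Rank at most $r_n$ & Any rank\\\hline
Retrieves, PSD & $3/2+o(1)$ & $\Theta(\sqrt{k/\log k})$\\\hline
Retrieves, general & between $3/2-o(1)$ and $1.63+o(1)$ & $\Theta(\sqrt{k/\log k})$\\\hline
Separates, PSD & exactly $k/(k-1)$ & $1+o(1)$\\\hline
Separates, general & at most $1.63+o(1)$ & $2-o(1)$\\\hline
\end{tabular}
\end{table}

\subsection{Low Rank Challenge}
The first theorem shows that a low rank similarity never exceeds the capacity of a single linear classifier.

\begin{thm}\label{thm:low}
Let $b_k=k/(2k-2)\leq1$. Each of the following holds w.h.p.
\begin{enumerate}
\item[(a)] If $\alpha>1+b_k^{2/3}$, no matrix of rank at most $r_n$ retrieves.
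\item[(b)] If $\alpha>1+b_k$, no PSD matrix of rank at most $r_n$ retrieves.
\item[(c)] If $\alpha<3/2$ and $k\geq k_0(\alpha)$, some PSD matrix of rank at most $k-1$ retrieves.
\end{enumerate}
\end{thm}

\paragraph{Remark 1} The reason is that a fraction $\kappa$ of the energy of the embedding is Gaussian noise that ignores the labels. At low rank, a typical query meets an example of another class with nearly the same noise, and an example of its own class with nearly the opposite noise. For $k=2$, both bounds equal $2$ and are sharp by Cover's theorem.

\medskip
For separation by PSD matrices, we obtain the exact threshold for all class proportions.

\begin{thm}\label{thm:exact}
Let $\alpha_*=2/(2-p_1-p_2)$. If $\alpha<\alpha_*$, then w.h.p.\ some PSD matrix of rank at most $k-1$ separates. If $\alpha>\alpha_*$, then w.h.p.\ no PSD matrix of rank at most $r_n$ separates.
\end{thm}

\paragraph{Remark 2} For equal classes, $\alpha_*=k/(k-1)$. Raising the rank from $k-1$ to $r_n$ multiplies the number of parameters by an unbounded factor and leaves the capacity unchanged.

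\subsection{Large-scale Challenge}
To handle more examples, we build the embedding in layers. The first layer regresses the labels on a block of features. Each later layer uses a new block to cancel the harmful inner products in the noise of the previous layer. Its own noise is larger, but it is spread over so many more dimensions that its inner products are smaller.

\begin{thm}\label{thm:high}
Fix $\tau\in(0,1/2)$ and consider the constraints
\begin{equation}\label{eqn:fit}
Y_{ij}\geq1-\tau\ \text{ if }a(i)=a(j),\qquad Y_{ij}\leq\tau\ \text{ if }a(i)\neq a(j).
\end{equation}
There are $c(\tau)>0$ and an absolute constant $C$ such that each of the following holds w.h.p.
\begin{enumerate}
\item[(a)] If $k\geq k_0(\tau)$ and $\alpha\leq c(\tau)\sqrt{k/\log k}$, some PSD matrix of rank at most $(\log n)^{C\log^2k}$ satisfies (\ref{eqn:fit}).
\item[(b)] If $\theta>0$ and $k\geq k_0(\tau,\alpha,\theta)$, some PSD matrix of rank at most $(\log n)^{1+\theta}$ satisfies (\ref{eqn:fit}).
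\item[(c)] If $\alpha\geq C\sqrt{k/\log k}$, no matrix of any rank retrieves.
\end{enumerate}
\end{thm}

\paragraph{Remark 3} Adaptive regression without a rank constraint (Alg.~1 in~\cite{qian}) alternates the projections onto the subspace $\{X^\top MX\}$ and onto the polyhedron of targets that meet the thresholds. It therefore converges to zero loss whenever zero loss is possible~\cite{cheney}. For $0<\delta_2<\delta_1$ and small $\tau$, a multiple of a solution of (\ref{eqn:fit}) has zero loss. Hence, for large $k$ and $2<\alpha\leq c\sqrt{k/\log k}$, adaptive regression reaches perfect retrieval, while no method of fixed rank does. The latter methods include regression on the fixed target.

\medskip
The PSD constraint becomes costly when $\delta_2=0$.

\begin{cor}\label{cor:psd}
Let $1<\alpha<2$, $\theta>0$ and $k\geq k_0(\alpha,\theta)$. Then w.h.p.\ no PSD matrix of any rank separates, but some symmetric matrix with exactly one negative eigenvalue and rank at most $(\log n)^{1+\theta}$ does. If $\alpha>2$, then w.h.p.\ no matrix separates.
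\end{cor}

\section{Theoretical Analysis}

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_2$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. The $i$-th row of $Z$, viewed as a column vector, is $Z_i$. The projection onto $V$ is $P$, and $V^R$ is the set of $n\times R$ matrices with columns in $V$. Besides Gaussian concentration, we use the following results.
\begin{itemize}
\item[(F1)] \cite{cover} A prescribed sign pattern on $N$ independent standard Gaussian points in $\R^D$ is strictly realized by a linear functional with probability $\Pr\{\mathrm{Bin}(N-1,1/2)\leq D-1\}$.
\item[(F2)] \cite{kashin,gg} W.h.p., every $v$ in a uniformly random subspace of $\R^n$ of codimension $D\to\infty$ satisfies $|v|\leq C\sqrt{\log(en/D)/D}\,\|v\|_1$.
\item[(F3)] \cite{gordon} If a set $\mathcal{T}$ of unit vectors has $\E\sup_{v\in\mathcal{T}}g^\top v\leq\sqrt d-c\sqrt n$, where $g\sim N(0,I_n)$ and $c>0$ is fixed, then w.h.p.\ $V^\perp\cap\mathcal{T}=\emptyset$.
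\item[(F4)] \cite{jl} For $n$ vectors of norm at most $1$ and $\eta\in(0,1)$, some linear map into dimension $\Ocal(\eta^{-2}\log n)$ changes all their inner products by at most $\eta$.
\end{itemize}

\subsection{Proof of Theorem~\ref{thm:low}(a,b)}

Put $r=r_n$. The two lemmas below allow unequal classes. Let $U\in\R^{n\times s}$ satisfy $U^\top U=nI$ and $s\leq r$. We call $U$ \emph{$\e$-coupled} if there is a random pair $(\ii,g)$ such that $\ii$ is uniform on $\{1,\cdots,n\}$, the vector $g\sim N(0,I_s)$ is independent of the label $a(\ii)$, and
\[
\big\|\E[U_\ii\, g^\top]-\sqrt\kappa I\big\|_2\leq\e .
\]
We first show that all embeddings computed with few applications of $P$ have this property.

\begin{lem}\label{lem:query}
Fix $\e>0$. Suppose that a deterministic procedure applies $P$ to $L\leq(\log n)^{9}$ vectors, each chosen from the previous answers. With probability at least $1-e^{-cn}$, every $U$ as above with columns in the span of the answers is $\e$-coupled. Here $n\geq n_0$, and $c>0$ and $n_0$ do not depend on the procedure.
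\end{lem}
\begin{proof}
Let $F_j$ be the span of the first $j$ queries and answers. The action of $P$ on $F_j$ is known. Hence we may take each query $f_j$ to be a unit vector orthogonal to $F_{j-1}$, which can only enlarge the span of the answers. The space $F_j$ is invariant under $P$ and has dimension $2j$. By rotation invariance, given the first $j$ answers, $V\cap F_j^\perp$ is a uniformly random subspace of $F_j^\perp$ of dimension $d-j$. Therefore
\[
Pf_j=\beta_jf_j+\sqrt{\beta_j(1-\beta_j)}\,w_j ,
\]
where, given the past, $\beta_j\sim\mathrm{Beta}(\frac{d-j+1}2,\frac{n-d-j+1}2)$ and $w_j$ is a uniform unit vector orthogonal to $F_{j-1}$ and $f_j$. All the vectors $f_j,w_j$ are orthonormal. The vectors $v_j=\sqrt{\beta_j}f_j+\sqrt{1-\beta_j}\,w_j$ form an orthonormal basis of the span of the answers.

With additional randomness, put $h_j=\chi_jw_j+h_j'$, where $\chi_j^2$ is chi-square with $n-2j+1$ degrees of freedom and $h_j'$ is standard Gaussian on $F_{j-1}+\R f_j$. Given the past, $h_j\sim N(0,I_n)$. Thus $H=(h_1,\cdots,h_L)$ is a standard Gaussian matrix. Let $W=(w_1,\cdots,w_L)$. The quantity
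\[
\|H-\sqrt nW\|_F=\Big(\sum_j(\chi_j-\sqrt n)^2+|h_j'|^2\Big)^{1/2}
\]
is a $1$-Lipschitz function of independent Gaussians, with mean $\Ocal(L)$. Outside an event of probability $e^{-cn}$, we therefore have
\begin{equation}\label{eqn:good}
\|H-\sqrt nW\|_F\leq\e\sqrt n,\qquad\|H\|_2\leq2\sqrt n,\qquad\max_j|\sqrt{1-\beta_j}-\sqrt\kappa|\leq\e .
\end{equation}

Fix a class $a$ and a matrix $O\in\R^{L\times s}$ with orthonormal columns. Let $\Delta$ be the quadratic Wasserstein distance between $N(0,I_s)$ and the empirical law of the rows of $HO$ in class $a$. Partition the ball of radius $r$ into at most $(3r^2)^r\leq\sqrt n$ cells of diameter at most $2/r$, and match mass inside each cell. The expected unmatched mass is $\Ocal(n^{-1/4}+e^{-cr^2})$. The Gaussian fourth moment is $\Ocal(r^2)$, so Cauchy--Schwarz gives $\E\Delta^2=o(1)$. Since $\Delta$ is $(p_an)^{-1/2}$-Lipschitz in $H$, we have $\Pr\{\Delta>\e\}\leq e^{-cn}$. The matrices $O$ have a Frobenius $\e$-net of size $e^{o(n)}$. A union bound and $\|H\|_2\leq2\sqrt n$ give $\Delta=\Ocal(\e)$ for all $a$, $s$ and $O$ simultaneously.

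Now write $U=\sqrt n(v_1,\cdots,v_L)O$. Combining the optimal couplings of the classes gives $(\ii,g)$ with $g$ independent of $a(\ii)$ and $\E|g-(HO)_\ii|^2=\Ocal(\e^2)$. Since $\E[U_\ii U_\ii^\top]=I$, Eqn.~\ref{eqn:good} shows that consecutive matrices in the list
\[
\E[U_\ii\,g^\top],\qquad\tfrac1nU^\top HO,\qquad\tfrac1{\sqrt n}U^\top WO=O^\top\mathrm{diag}(\sqrt{1-\beta_j})O,\qquad\sqrt\kappa I
\]
differ by $\Ocal(\e)$ in spectral norm. We finish by rescaling $\e$.
\end{proof}

An arbitrary low rank solution need not come from such a procedure. The next lemma replaces it by an approximate solution that does.

\begin{lem}\label{lem:transfer}
Fix $\e>0$. W.h.p., the following holds. If some $Y=X^\top MX$ of rank at most $r$ retrieves (respectively, separates), then there are $Y'\in\R^{n\times n}$ that retrieves (respectively, separates), $\e$-coupled matrices $U,W$, and $\Lambda=\mathrm{diag}(\lambda_\ell)\succeq0$ of trace $1$ such that
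\[
\|Y'-U\Lambda W^\top\|_*\leq\e n .
\]
If $Y$ is PSD, we can take $U=W$.
\end{lem}
\begin{proof}
Fix one of the two properties, and either the general or the PSD case. Call $Z=(A,B)\in\R^{n\times2r}$ \emph{admissible} if $AB^\top$ has the property, $\|A\|_F^2=\|B\|_F^2=\|AB^\top\|_*=n$, and $A=B$ in the PSD case. This notion does not involve $X$. After scaling, the SVD of $Y$ gives an admissible $Z\in V^{2r}$.

First, we attach a convex set to each admissible $Z$. We have $\|AB^\top\|_F\geq n/\sqrt r$. By averaging, some set of $\lceil n/r^2\rceil$ indices carries a principal submatrix of Frobenius norm at least $n/(2r^{5/2})$. Add the indices with $|Z_i|>r$ and call the resulting set $S$, so that $|S|\leq4n/r^2$. Define
\[
\Ccal(Z)=\Big\{Z':\ Z'_i=Z_i\text{ for }i\in S,\quad Z_i'\in\mathrm{conv}\{Z_j:j\notin S,\ a(j)=a(i)\}\text{ for }i\notin S\Big\}.
\]
Let $Z'=(A',B')\in\Ccal(Z)$. Each row of $Z'$ is a convex combination of rows of $Z$ from the same class. By bilinearity, $A'B'^\top$ has the property. Moreover,
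\begin{equation}\label{eqn:nondeg}
\|A'B'^\top\|_*\geq n/(2r^{5/2}),\qquad\|Z'\|_F\leq2r\sqrt n .
\end{equation}

Second, we show that few of these sets are needed. Let $\delta=r^{-4}$. The \emph{type} of $Z$ records the set $S$ and the nearest point to the submatrix $Z_S$ in a $\delta\sqrt n$-net of the Frobenius ball of radius $\sqrt{2n}$. For each class, it also records the set obtained by rounding its rows outside $S$ to a $\delta$-net of the ball of radius $r$ in $\R^{2r}$. The last net has at most $(3r^5)^{2r}\leq n^{1/2+o(1)}$ points. The number of types is thus at most
\[
\exp\big(\Ocal(n\log r/r)+kn^{1/2+o(1)}\big)=e^{o(n)} .
\]
Choose a representative $Z^0$ of each type. Every $Z$ of that type is within Frobenius distance $3\delta\sqrt n$ of $\Ccal=\Ccal(Z^0)$.

Third, for each type we run $T=r^8$ steps of
\[
Z^{(0)}=0,\qquad Z^{(t+1)}=P\,\Pi_{\Ccal}(Z^{(t)}),
\]
where $\Pi_\Ccal$ is the projection onto $\Ccal$. Each run applies $P$ to $2r^9$ vectors. By a union bound, w.h.p.\ the conclusion of Lemma~\ref{lem:query} holds for all runs. The iteration is gradient descent on $V^{2r}$ with unit step for the convex $1$-smooth function $f=\frac12\mathrm{dist}^2(\cdot,\Ccal)$. Hence $f(Z^{(t)})$ is nonincreasing and, for every $Z\in V^{2r}$,
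\[
2\big(f(Z^{(t+1)})-f(Z)\big)\leq\|Z^{(t)}-Z\|_F^2-\|Z^{(t+1)}-Z\|_F^2 .
\]
Take the $Z$ given by $Y$ and the run of its type. Summing over $t$ gives $\mathrm{dist}^2(Z^{(T)},\Ccal)\leq9\delta^2n+2n/T=11\delta^2n$.

Write $Z^{(T)}=(\tilde A,\tilde B)$ and $\Pi_\Ccal(Z^{(T)})=(A',B')$. By Eqn.~\ref{eqn:nondeg},
\[
\|\tilde A\tilde B^\top-A'B'^\top\|_*=\Ocal(r\delta n)=\Ocal(r^{-1/2})\,\|A'B'^\top\|_* .
\]
Rescale both products so that $\|\tilde A\tilde B^\top\|_*=n$. Let $Y'$ be the second product and let $U\Lambda W^\top$ be the SVD of the first, normalized by $U^\top U=W^\top W=nI$. The columns of $U$ and $W$ lie in the span of the answers. In the PSD case $\Ccal\subset\{A=B\}$, so $\tilde A=\tilde B$ and $U=W$.
\end{proof}

Now we turn the constraints into inequalities on Gaussian space. Let $\omega=(a,g)$, where $a$ has law $(p_a)$ and $g\sim N(0,I_s)$ is independent of $a$. Using the coupling for $U$, define $u_\ell(\omega)=\E[U_{\ii\ell}\mid(a(\ii),g)=\omega]$. Define $w_\ell$ from $W$ in the same way, with $w_\ell=u_\ell$ in the PSD case. Let $\Pi$ be the projection in $L^2(\omega)$ onto the span of $g_1,\cdots,g_s$. Then
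\begin{equation}\label{eqn:linear}
\|u_\ell\|\leq1,\quad\|w_\ell\|\leq1,\quad\|\Pi u_\ell-\sqrt\kappa g_\ell\|\leq\e,\quad\|\Pi w_\ell-\sqrt\kappa g_\ell\|\leq\e .
\end{equation}
Let $(\omega,\omega')$ be any pair in which $\omega'$ has the same law as $\omega$. Draw $\ii$ given $\omega$ from the coupling for $U$ and, independently, $\jj$ given $\omega'$ from the coupling for $W$. Both indices are uniform, and they carry the labels of $\omega$ and $\omega'$. The SVD and Cauchy--Schwarz give $|\E N_{\ii\jj}|\leq\|N\|_*/n$ for every matrix $N$. Thus
\begin{equation}\label{eqn:test}
\Big|\E Y'_{\ii\jj}-\sum_\ell\lambda_\ell\,\E[u_\ell(\omega)w_\ell(\omega')]\Big|\leq\e .
\end{equation}

Assume that the classes are equal and that $Y'$ retrieves. Let $t\in(0,1]$, let $g'$ be an independent copy of $g$, and let $a'$ be a uniform label different from $a$. We apply Eqn.~\ref{eqn:test}, with the same $\ii$, to
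\[
\omega'=(a,\,-tg+\sqrt{1-t^2}g')\qquad\text{and}\qquad\omega''=(a',\,tg+\sqrt{1-t^2}g').
\]
The first score always exceeds the second, so
\begin{equation}\label{eqn:rank}
\sum_\ell\lambda_\ell\langle u_\ell,\mathcal{D}w_\ell\rangle\geq-2\e,\qquad(\mathcal{D}w)(\omega)=\E[w(\omega')-w(\omega'')\mid\omega].
\end{equation}
The operator $\mathcal{D}$ is diagonal on products of a function of $a$ and a Hermite polynomial of degree $j$ in $g$. The eigenvalue is $(-t)^j-t^j$ when the function of $a$ is constant, and $(-t)^j+t^j/(k-1)$ when it has mean zero. So $\mathcal{D}=-2t$ on the range of $\Pi$, and its norm on the orthogonal complement is at most $2\max\{t^3,b_k\}$.

For (a), take $t=b_k^{1/3}$. Eqns.~\ref{eqn:linear} and~\ref{eqn:rank} give
\[
0\leq-2t\kappa+2b_k(1-\kappa)+\Ocal(\e).
\]
Since $\kappa/(1-\kappa)=\alpha-1$, this fails for small $\e$ when $\alpha>1+b_k^{2/3}$. For (b), we have $u_\ell=w_\ell$, so only the largest eigenvalue on the complement matters, and it is at most $2b_k$ for every $t$. The same inequality then holds with $t=1$, and it fails when $\alpha>1+b_k$. \qed

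\medskip
Part (c) is proved after Theorem~\ref{thm:high}, since it uses the same tools.

\subsection{Proof of Theorem~\ref{thm:exact}}

Let $\mu=(p_1+p_2)/2$, so that $\alpha<\alpha_*$ is equivalent to $\kappa<\mu$.

First, suppose that $\kappa<\mu$. For $2\leq j\leq k$, consider the functionals that vanish on the classes after $j$. They form a space of dimension $N-\kappa n+o(n)$, where $N=(p_1+\cdots+p_j)n\geq2\mu n$ is the number of remaining examples. This dimension exceeds $N/2$ by a constant times $n$. By (F1), w.h.p.\ there is $v_j\in V$ that is negative on the classes before $j$, positive on class $j$, and zero on the later classes. Let
\[
Y=\sum_{j=2}^k\eta^jv_jv_j^\top .
\]
For a pair with labels $a\leq b$, the first nonzero term has $j=\max\{b,2\}$. It is positive if $a=b$ and negative otherwise. Thus $Y$ separates for small $\eta>0$.

Conversely, suppose that a PSD matrix of rank at most $r_n$ separates, and apply Lemma~\ref{lem:transfer}. Define the vector-valued functions $y_a(g)=(\sqrt{\lambda_\ell}\,u_\ell(a,g))_\ell$, and let the subscripts $e$ and $o$ denote the even and odd parts in $g$. Conditioning on the labels changes the error in Eqn.~\ref{eqn:test} by a factor of at most $1/p_k$. Pairing $(a,g)$ with $(b,g)$, and $(1,g)$ with $(1,-g)$, we obtain
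\[
\langle y_a,y_b\rangle\leq\Ocal(\e)\quad(a\neq b),\qquad\|y_{1,e}\|^2-\|y_{1,o}\|^2\geq-\Ocal(\e).
\]
Put $f=p_1y_1$ and $h=\sum_{a\geq2}p_ay_a$. Then $\langle f,h\rangle\leq\Ocal(\e)$ and $\|h\|^2\leq p_2\sum_{a\geq2}p_a\|y_a\|^2+\Ocal(\e)$. Linear functions are odd, so Eqn.~\ref{eqn:linear} gives
\begin{equation}\label{eqn:energy}
\frac{\|f\|^2}{p_1}+\frac{\|h\|^2}{p_2}\leq1+\Ocal(\e),\qquad\|f_o+h_o\|^2\geq\kappa-\Ocal(\e).
\end{equation}
Let $\rho=p_2/p_1\leq1$, $A=\mu/p_1=(1+\rho)/2$ and $B=\mu/p_2=A/\rho\geq1$. Expanding the squares verifies the identity
\begin{align*}
A\|f\|^2+B\|h\|^2-\|f_o+h_o\|^2={}&-2A\langle f,h\rangle+A(1-\rho)\big(\|f_e\|^2-\|f_o\|^2\big)\\
&+B\|\rho f_e+h_e\|^2+(B-1)\|\rho f_o-h_o\|^2 .
\end{align*}
The right side is at least $-\Ocal(\e)$. By Eqn.~\ref{eqn:energy}, the left side is at most $\mu-\kappa+\Ocal(\e)$. This is a contradiction for small $\e$ when $\kappa>\mu$. \qed

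\subsection{Proof of Theorem~\ref{thm:high}}

We need three lemmas. The first turns a small average error into a small error for every example. It is a vector-valued form of Kashin's representation~\cite{lv}.

\begin{lem}\label{lem:flat}
W.h.p., for every $R$ and every $Z\in\R^{n\times R}$ there is $Z'\in V^R$ with
\[
\max_i|Z_i-Z_i'|\leq C\alpha\,n^{-1/2}\,\mathrm{dist}_F(Z,V^R).
\]
\end{lem}
\begin{proof}
Let $\Gamma\in(V^\perp)^R$ and $\xi\sim N(0,I_R)$. By (F2) and Minkowski's inequality,
\[
\|\Gamma\|_F=(\E|\Gamma\xi|^2)^{1/2}\leq C\alpha n^{-1/2}(\E\|\Gamma\xi\|_1^2)^{1/2}\leq C\alpha n^{-1/2}\sum_i|\Gamma_i| .
\]
By duality, the smallest value of $\max_i|Z_i-Z_i'|$ is the maximum of $\langle Z,\Gamma\rangle$ over such $\Gamma$ with $\sum_i|\Gamma_i|\leq1$. Finally, $\langle Z,\Gamma\rangle\leq\mathrm{dist}_F(Z,V^R)\|\Gamma\|_F$.
\end{proof}

The second lemma says that regression on independent features returns the target plus Gaussian noise.

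\begin{lem}\label{lem:plant}
Let $R$ and $\alpha'>1$ be bounded by a fixed power of $\log n$. Let $S\in\R^{n\times R}$ be fixed with $\|\frac RnS^\top S-I\|_F\leq n^{-1/3}$, and let $P'$ project onto a uniformly random subspace of dimension $\lfloor n/\alpha'\rfloor$. We can couple $P'$ with a matrix $G$ having independent $N(0,I/R)$ rows so that, for large $n$, with probability at least $1-n^{-1/4}$,
\[
\|\alpha'P'S-S-\sqrt{\alpha'-1}\,G\|_F\leq n^{2/5}.
\]
\end{lem}
\begin{proof}
Let $F$ be the polar factor of $S$. Replacing $S$ by $\sqrt{n/R}\,F$ costs at most $n^{1/6+o(1)}$. With $B=F^\top P'F$, we have
\[
P'F=FB+W(B-B^2)^{1/2},
\]
where $W$ is a uniform orthonormal frame orthogonal to $F$, by rotation invariance. We can realize $W$ as the polar factor of $(I-FF^\top)H$ for a standard Gaussian $H\in\R^{n\times R}$. Then $\E\|\sqrt nW-H\|_F^2=\Ocal(R^2)$. The entries of $B-I/\alpha'$ have second moments $\Ocal(1/n)$. By Markov's inequality, with the stated probability, $\|B-I/\alpha'\|_F\leq n^{-1/3}$ and $\|\sqrt nW-H\|_F\leq n^{1/3}$. The matrix square root is $\frac12$-H\"older in spectral norm, so $G=H/\sqrt R$ gives a total error of at most $n^{1/3+o(1)}$.
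\end{proof}

The third lemma dominates the inner products of the noise by a PSD kernel.

\begin{lem}\label{lem:kernel}
Let $q\geq2$ be even, $m\geq1$ and $R\geq256qm^2$. There is a $\sqrt{2q}$-Lipschitz map $\phi$ from the unit sphere of $\R^R$ to the unit sphere of $\R^N$, with $(R/q)^q\leq N\leq R^q$, such that $\E[\phi(\gamma)\phi(\gamma)^\top]=I/N$ for uniform $\gamma$. Moreover, for all unit $\gamma,\gamma'$, the kernel $K=(3m)^q\phi(\gamma)^\top\phi(\gamma')$ satisfies
\[
m|\gamma^\top\gamma'|\leq1+K,\qquad K\geq-(37qm^2/R)^{q/2}.
\]
\end{lem}
\begin{proof}
Let $\sqrt N\phi$ list an orthonormal basis of the spherical harmonics of degree $q$. Multilinear monomials are harmonic, so $\binom Rq\leq N\leq R^q$. We use standard facts from~\cite{szego,atkinson}. By the addition theorem, $\phi(\gamma)^\top\phi(\gamma')=Q(x)$, where $x=\gamma^\top\gamma'$ and $Q$ is the Gegenbauer polynomial with $Q(1)=1$. On $[-1,1]$ we have $|Q'|\leq Q'(1)=q(q+R-2)/(R-1)\leq2q$, which gives the Lipschitz bound.

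The zeros $\pm x_j$ of $Q$ are the eigenvalues of a symmetric tridiagonal matrix with zero diagonal, whose squared off-diagonal entries are
\[
\frac{j(j+R-3)}{(2j+R-2)(2j+R-4)}\leq\frac qR,\qquad1\leq j<q .
\]
Hence $|x_j|\leq x_*=2\sqrt{q/R}\leq1/(8m)$, and $Q(x)=\prod_{j\leq q/2}(x^2-x_j^2)/(1-x_j^2)$. The product is nonnegative for $|x|\geq x_*$, and has absolute value at most $(x_*^2/(1-x_*^2))^{q/2}$ otherwise. This gives the lower bound on $K$. In particular $K\geq-1/2$, which proves the first inequality when $m|x|\leq1/2$. When $m|x|>1/2$, each factor is at least $15x^2/16$, so $K\geq(2m|x|)^q\geq m|x|$.
\end{proof}

\paragraph{Construction} Let $c_1,\cdots,c_k\in\R^{k-1}$ be the unit vertices of a regular simplex. Thus $c_a^\top c_b=-1/(k-1)$ for $a\neq b$ and $\frac1k\sum_ac_ac_a^\top=I/(k-1)$. Alg.~\ref{alg:1} describes the layers. It uses at most $n/(2\alpha)\leq d$ features in total. The row spaces of the feature blocks are independent, uniformly random, and contained in $V$. We write $\mathcal{S}_t$ for the set of all possible targets of layer $t$, namely $\mathcal{S}_1=\{c_a\}$ and $\mathcal{S}_{t+1}=\{c_a\otimes\phi_t(\gamma)\}$.

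\begin{algorithm}[ht]
\caption{Layered Regression}\label{alg:1}
\begin{algorithmic}[1]
\STATE {\bf Input:} Dataset $X$, labels, tolerance $\tau$, even degrees $q_1,q_2,\cdots$, $\#$ Layers $T$
\STATE Initialize $R_1=k-1$, $A_1=1$ and $s_{1i}=c_{a(i)}$
\FOR{$t=1,\cdots,T$}
\STATE Set $\alpha_t=2^{t+1}\alpha$, $\tau_t=2^{-t-2}\tau$ and $m_t=4A_t\alpha_t/\tau_t$
\STATE Regress the targets $s_{ti}\in\R^{R_t}$ on $\lfloor n/\alpha_t\rfloor$ unused features, and let $g_{ti}$ be the rows of $G$ in Lemma~\ref{lem:plant}
\STATE Set $\bar g_{ti}=g_{ti}$ if $|g_{ti}|\leq2$ and $\sup_{s\in\mathcal{S}_t}|s^\top g_{ti}|\leq1/m_t$, and $\bar g_{ti}=0$ otherwise
\STATE Apply Lemma~\ref{lem:flat} to the rows $z_{ti}=\sqrt{A_t}(s_{ti}+\sqrt{\alpha_t-1}\,\bar g_{ti})$ to obtain rows $y_{ti}$
\STATE Take $\phi_t$ and $N_t$ from Lemma~\ref{lem:kernel} with parameters $(q_t,m_t,R_t)$, and let $\gamma_{ti}=g_{ti}/|g_{ti}|$
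\STATE Set $s_{t+1,i}=c_{a(i)}\otimes\phi_t(\gamma_{ti})$, $R_{t+1}=(k-1)N_t$ and $A_{t+1}=(k-1)\tau_t(3m_t)^{q_t}$
\ENDFOR
\RETURN $Y_{ij}=\sum_{t\leq T}y_{ti}^\top y_{tj}$
\end{algorithmic}
\end{algorithm}

The output is PSD, has rows and columns in $V$, and has rank at most $TR_T$. The numbers $m_t$ and $R_t$ do not depend on $n$. With $\nu_t=m_t^2/R_t$, they satisfy $m_1=128\alpha/\tau$ and
\begin{equation}\label{eqn:rec}
m_{t+1}=2^{t+5}\alpha(k-1)(3m_t)^{q_t},\qquad R_{t+1}\leq kR_t^{q_t},\qquad\nu_{t+1}\leq4^{t+5}\alpha^2k\,(9q_t\nu_t)^{q_t}.
\end{equation}
Let $D_1=\log k$ and $D_t=q_{t-1}R_{t-1}$ for $t\geq2$. We will choose the degrees so that, for a small absolute constant $c_0\leq10^{-3}$ and all $t$,
\begin{equation}\label{eqn:cond}
\nu_tD_t\leq c_0,\qquad(256q_t\nu_t)^{q_t/2}\leq1/k .
\end{equation}
The second condition allows us to use Lemma~\ref{lem:kernel}. Let $T$ be the first index with $\nu_T\leq1/(6\log n)$. Our choices will also ensure that $R_T$ and $2^T$ are bounded by a fixed power of $\log n$.

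\paragraph{Correctness} We assume these conditions and that $k$ is large, and we prove (\ref{eqn:fit}). The targets of layer $t$ are independent unit vectors whose average second moment is $I/R_t$. Their matrix $S$ thus has $\E\|\frac{R_t}nS^\top S-I\|_F^2\leq R_t^2/n$. It is independent of the features of layer $t$, so Lemma~\ref{lem:plant} applies conditionally with probability at least $1-n^{-1/4}$. On the exceptional event we draw $G$ independently, so the $g_{ti}$ are always independent Gaussians. A union bound covers all layers.

We first bound the effect of replacing $g_{ti}$ by $\bar g_{ti}$. The variable $\sqrt{R_t}\sup_{s\in\mathcal{S}_t}|s^\top g_{ti}|$ is a $1$-Lipschitz function of a standard Gaussian vector. Its mean is at most $C\sqrt{D_t}$. This is clear for $t=1$, and for $t\geq2$ it follows from the Lipschitz bound on $\phi_{t-1}$ and the Sudakov--Fernique inequality~\cite{lt}. Since $\log R_t\leq2D_t$, Eqn.~\ref{eqn:cond} gives
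\[
\Pr\{\bar g_{ti}\neq g_{ti}\}\leq e^{-1/(8\nu_t)}+e^{-R_t/2}\leq R_t^{-8}.
\]
By Cauchy--Schwarz, $\E|g_{ti}-\bar g_{ti}|^2\leq2R_t^{-4}$. By Chebyshev's inequality, w.h.p.\ the empirical mean is at most $3R_t^{-4}$ in every layer. Lemmas~\ref{lem:flat} and~\ref{lem:plant} now give
\[
|y_{ti}-z_{ti}|\leq C\alpha\sqrt{A_t\alpha_t}\,R_t^{-2},\qquad|z_{ti}|\leq3\sqrt{A_t\alpha_t}.
\]
As $\alpha m_t\leq m_t^2\leq R_t$, passing from $z$ to $y$ changes an inner product by at most $C\tau_t/R_t\leq\tau_t$. Each of the two products of a target with a noise vector contributes at most $\tau_t/4$. Therefore
\begin{equation}\label{eqn:layer}
\big|y_{ti}^\top y_{tj}-A_ts_{ti}^\top s_{tj}-E_{tij}\big|\leq2\tau_t,
\end{equation}
where $E_{tij}=A_t(\alpha_t-1)\bar g_{ti}^\top\bar g_{tj}$ satisfies $|E_{tij}|\leq\tau_tm_t|\gamma_{ti}^\top\gamma_{tj}|$.

For $t<T$, we pair $E_{tij}$ with the targets of the next layer. Let $K$ be the kernel of Lemma~\ref{lem:kernel} at $(\gamma_{ti},\gamma_{tj})$. Then $|E_{tij}|\leq\tau_t(1+K)$ and $K\geq-1/k$. Hence
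\[
E_{tij}+A_{t+1}s_{t+1,i}^\top s_{t+1,j}=
\begin{cases}
E_{tij}-\tau_tK\leq\tau_t,&a(i)\neq a(j),\\
E_{tij}+(k-1)\tau_tK\geq-2\tau_t,&a(i)=a(j).
\end{cases}
\]
In the last layer $E_{Tii}\geq0$, and for $i\neq j$ we have $\Pr\{m_T|\gamma_{Ti}^\top\gamma_{Tj}|>1\}\leq2e^{-1/(2\nu_T)}\leq2n^{-3}$. So w.h.p.\ $|E_{Tij}|\leq\tau_T$ for all $i\neq j$. The only remaining term in the sum of Eqn.~\ref{eqn:layer} over $t$ is $c_{a(i)}^\top c_{a(j)}$. Since $\sum_t4\tau_t\leq\tau$, we obtain (\ref{eqn:fit}).

\paragraph{Proof of (a)} Take $q_t=q=2\lceil5\log k\rceil$, and choose $c(\tau)\leq1$ so that $q\nu_1\leq c_0$. Then Eqn.~\ref{eqn:cond} holds for $t=1$, and Eqn.~\ref{eqn:rec} gives $\nu_2\leq4^6k^{-8}$. We claim that
\[
\nu_t\leq(4^tk^3R_{t-1})^{-1}\qquad(t\geq2).
\]
For large $k$, the claim holds at $t=2$, and at any $t$ it implies Eqn.~\ref{eqn:cond}. Using $9q\leq k$ and $R_t\leq kR_{t-1}^q$, the induction step is
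\[
\nu_{t+1}\leq4^{t+5-tq}k^{3-2q}/R_t\leq(4^{t+1}k^3R_t)^{-1}.
\]
For large $n$ we have $T\geq3$, and the minimality of $T$ gives $4^{T-1}R_{T-2}\leq6\log n$. Thus $R_T\leq k^{q+1}(6\log n)^{q^2}$, which proves the rank bound.

\paragraph{Proof of (b)} Fix an even $q>16\max\{1,1/\theta\}$. Take $q_1=q$ and $q_t=2$ for $t\geq2$. As $k\to\infty$ with $\alpha,\tau,q$ fixed, we have $\nu_1=\Ocal(1/k)$, $m_2=\Ocal(k)$ and $R_2=\Theta(k^{q+1})$. So Eqn.~\ref{eqn:cond} holds for $t=1,2$ when $k$ is large. Put $\mu_t=2^{t+10}\alpha km_t$. For large $k$ we have $\mu_2\leq R_2^{2/q}$, and for $t\geq2$ we have $\mu_{t+1}\leq\mu_t^2$ and $R_{t+1}\geq R_t^2$. By induction,
\[
m_t\leq\mu_t\leq R_t^{2/q},\qquad\nu_{t+1}\leq\mu_t^4/R_t^2\leq R_t^{-3/2}\qquad(t\geq2),
\]
and the last bound gives Eqn.~\ref{eqn:cond} at the next layer. For large $n$, the minimality of $T$ gives $1/(6\log n)<\nu_{T-1}\leq R_{T-1}^{-1/2}$, so $R_T\leq k(6\log n)^4$. The concatenated vectors $y_i=(y_{ti})_t$ therefore satisfy $|y_i|^2=\Ocal(m_T)=\Ocal((\log n)^{8/q})$. By (F4), a linear map into dimension $\Ocal((\log n)^{1+16/q})$ changes their inner products by at most $\tau$. A linear map keeps the columns in $V$. Starting from $\tau/2$ finishes the proof.

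\paragraph{Proof of (c)} As in~\cite{baldi}, we use that the convex hull of many Gaussian points contains a large ball. By the choice of $C$, we may assume that $\alpha$ exceeds any given absolute constant. Let $\psi$ be $1$-Lipschitz with $\psi(0)=0$, and let $J$ be a fixed set of at least $n/2$ indices. Symmetrization, the contraction inequality~\cite{lt} and Gaussian concentration give, w.h.p.,
\[
\sup_{|w|=1}\Big|\frac1{|J|}\sum_{l\in J}\psi(\x_l^\top w)-\E\psi(g)\Big|\leq\frac{C'}{\sqrt\alpha},\qquad g\sim N(0,1).
\]
Let $t=\frac12\sqrt{\log\alpha}$, so that $\E[g-t]_+>C'/\sqrt\alpha$. Taking $\psi=[\,\cdot-t]_+$ shows that $\max_{a(l)\neq a}\x_l^\top w\geq t|w|$ for all $w$ and $a$. Taking $\psi=|\cdot|$ shows that $\frac1n\sum_i|\x_i^\top w|\geq|w|/2$. As in Lemma~\ref{lem:flat}, the choice $w=M\xi$ and Minkowski's inequality give $\frac1n\sum_i|M^\top\x_i|\geq\|M\|_F/2$.

Let $\bar\x_a$ be the mean of class $a$. If $M$ retrieves, then $M\neq0$ and $\x_i^\top M\bar\x_{a(i)}\geq t|M^\top\x_i|$ for every $i$. Averaging over $i$ yields
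\[
\frac t2\|M\|_F\leq\Big\langle M,\frac1k\sum_a\bar\x_a\bar\x_a^\top\Big\rangle\leq\Big(\frac{\sqrt k}\alpha+o(1)\Big)\|M\|_F,
\]
because the Gram matrix of the $\bar\x_a$ tends to $(k/\alpha)I$ in probability. Thus $\alpha\sqrt{\log\alpha}\leq4\sqrt k$, which is false when $\alpha\geq C\sqrt{k/\log k}$. \qed

\subsection{Proof of Theorem~\ref{thm:low}(c)}
One layer suffices. Choose $\alpha<\alpha'<3/2$ and a small $\eta>0$, and apply Lemma~\ref{lem:plant} to the targets $c_{a(i)}$ with $\lfloor n/\alpha'\rfloor$ of the features. Set $\bar g_i=g_i$ if $|g_i|\leq1+\eta$ and $\max_a|c_a^\top g_i|\leq\eta$, and $\bar g_i=0$ otherwise. Then $\E|g_i-\bar g_i|^2\to0$ as $k\to\infty$. For large $k$, Lemma~\ref{lem:flat} gives w.h.p.\ a matrix in $V^{k-1}$ whose rows are within $\eta$ of $c_{a(i)}+\sqrt{\alpha'-1}\,\bar g_i$. Their inner products are at least $2-\alpha'-\Ocal(\eta)$ within a class and at most $\alpha'-1+\Ocal(\eta)$ across classes. The first number is the larger one for small $\eta$. \qed

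\subsection{Proof of Corollary~\ref{cor:psd}}
Suppose that a PSD matrix $Y$ separates. Since $\mathbf{1}^\top Y\mathbf{1}\geq0$, some row $v\in V$ has a nonnegative sum. This row is nonzero, and its positive entries lie in one class. Hence $\|v\|_1\leq2\sqrt{n/k}\,|v|$. For large $k$ this contradicts (F2) for $V$, whose codimension is $(\kappa+o(1))n$.

Next, we claim that for $\alpha<2$ there is $K=K(\alpha)$ such that w.h.p.\ $V$ meets the cube $[1,K]^n$. Otherwise, a separating hyperplane gives a unit $v\in V^\perp$ with $\|v_+\|_1>K\|v_-\|_1$, and so $\|v_-\|_1\leq\sqrt n/K$. For all unit $v$ with this last property and $g\sim N(0,I_n)$,
\[
g^\top v\leq|g_+|+\sqrt{n/K}+\Big(\sum_i\big[|g_i|-\sqrt K\big]_+^2\Big)^{1/2}.
\]
The expectation of the right side is at most $(2^{-1/2}+\eta_K)\sqrt n$, where $\eta_K\to0$ as $K\to\infty$. The claim follows from (F3).

Take $u\in V\cap[1,K]^n$, and take $Y$ from Theorem~\ref{thm:high}(b) with $\tau=1/(2+2K^2)$ and exponent $\theta/2$. The matrix $Y-\tau uu^\top$ is at least $1/2$ within classes and at most $0$ across classes. It has the required rank and at most one negative eigenvalue. By the first paragraph it has exactly one.

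Finally, a row of any separating matrix is a linear functional that is positive on one class and nonpositive elsewhere. The examples are in general position, so a small perturbation makes all these signs strict. By (F1), w.h.p.\ no such functional exists when $\alpha>2$. \qed

\section{Conclusions}

In this work, we examined the two modeling decisions behind adaptive regression. The low rank assumption holds automatically for a fixed target, but with an adaptive target it requires a rank that grows with the number of examples, even when the number of classes is fixed. Below rank about $\log n$ the capacity is at most $2$, and with polylogarithmic rank it has the optimal order $\sqrt{k/\log k}$. The PSD constraint does not change this order when $\delta_2>0$, whereas for $\delta_2=0$ and many classes it halves the capacity.

These results are asymptotic. They concern exact retrieval of labels that are unrelated to the features, and they do not predict the accuracy of a particular rank on real images. It remains open to find the exact low rank capacity without the PSD constraint, and the exact power of $\log n$ that is needed for given $k$ and $\alpha$.

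\end{document}
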